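# Recursion through the Residual Implication in Multi-Valued Model Checking of Linear-Time Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-valued linear-time properties defined by positive recursive equations over a complete, possibly infinite, lattice with a De Morgan negation and a residual implication. Finitely many truth values can generate an infinite algebra under implication, so the usual reduction to a finite lattice does not apply. We prove that such a property is nevertheless $\omega$-regular, provided that negation is applied only to properties defined earlier. Model checking then reduces to evaluating one variable-free formula. The cost is a tower of exponentials of height $O(k(d+1))$, for $k$ variables and at most $d$ implications per formula. Height $\Omega(k)$ is necessary already for $d=2$, and over one fixed algebra negation-free model checking is Tower-complete. If the recursion passes through both connectives, regularity can fail, and model checking is undecidable for one fixed property over one computable algebra. The main tool is a tower bound on the monoid generated by finitely many positive polynomial maps of a Heyting algebra.

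## 1. Introduction

Multi-valued model checking treats incomplete or conflicting information by letting systems and specifications take values in a lattice [2, 3]. Li, Droste and Lei [1] developed an automata-based theory of linear-time properties in this setting. Their characteristic design decision is to take the residual implication $\to$ as a primitive connective, next to the De Morgan negation $\neg$, because $a\to b=1$ holds exactly when $a\le b$.

Their verification methods rest on the fact that finitely many truth values generate a finite distributive lattice. This remains true with $\neg$, but fails with $\to$, already for one generator [4]. No difficulty arises in [1], where implication is evaluated only on single letters and in the final comparison of system and property.

Temporal properties are, however, recursive. An invariant is the greatest solution of $x=\varphi\wedge\bigcirc x$, where $\bigcirc$ means "at the next step". A contract saying "under the assumption $\alpha$, guarantee $\gamma$, and continue unless released by $\rho$" is the greatest solution of
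$$x=\alpha\to\big(\gamma\wedge(\rho\vee\bigcirc x)\big).$$
Unfolding this equation nests implications without bound. So we ask: *if the recursion passes through the residual implication, is the property still recognized by a finite lattice-valued automaton, and can it still be verified?*

For systems of positive equations, the answer has three parts.

1. Recursion through $\to$ preserves regularity over every complete algebra, as long as it does not pass through $\neg$ (Theorem 8). Model checking is then decidable whenever variable-free formulae can be evaluated (Theorem 9).
2. The cost is a tower of exponentials, and this cannot be avoided (Theorem 11).
3. Recursion through $\neg$ alone also preserves regularity (Remark 3). Recursion through both connectives can destroy regularity and decidability (Theorem 12).

The closest earlier results belong to intuitionistic logic. Ruitenburg [5] proved that the iterates of a formula in one of its variables are ultimately periodic. The convergence of positive iterations was studied by Mardaev [6] and by Ghilardi, Gouveia and Santocanale [7]. Ghilardi and Santocanale [8] showed that periodicity fails for general substitutions in several variables. All these results iterate *one* substitution, which corresponds to a one-letter alphabet. A trace selects a new substitution at every step, so we must control *all products* of several substitutions. Theorem 4 shows that finitely many positive substitutions generate a finite monoid, and bounds its size.

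Section 2 fixes notation, and Section 3 defines the equation systems. Section 4 contains the finiteness theorem, which Section 5 applies to verification. Lower bounds and undecidability are treated in Section 6, and comparisons and open questions in Section 7. Three proofs are deferred to the appendices.

## 2. Multi-valued logic and positive polynomials: some preliminaries

A *Heyting algebra* is a bounded lattice with an operation $\to$ such that $x\le a\to b$ iff $x\wedge a\le b$. An *algebra* $l$ is a complete Heyting algebra with an order-reversing involution $\neg$.

Let $\Sigma=2^{AP}$, with $AP$ finite. A *property* is a map $P:\Sigma^\omega\to l$. An *mv-TS* is a finite transition system whose states are labeled by letters and whose initial states and transitions have weights in $l$. It is *two-valued* if all weights are $0$ or $1$. The value of an infinite run is the meet of its weights, and $Traces(TS)(\sigma)$ is the join of the values of the runs labeled $\sigma$. Following [1], put
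$$lMC(TS,P)=\bigwedge_{\sigma\in\Sigma^\omega}\big(Traces(TS)(\sigma)\to P(\sigma)\big).$$
We write $TS\models P$ if $Traces(TS)\le P$ pointwise, that is, if $lMC(TS,P)=1$.

An *$l$-valued deterministic Rabin automaton* ($l$-VDRA) attaches an element of $l$ to each Rabin pair. It maps a word to the join of the values of the pairs that its run satisfies.

**Proposition 1** ([1, Section 5 and Appendix C]). *A property is accepted by an $l$-valued Büchi automaton iff it is accepted by an $l$-VDRA, iff its image is finite and the preimage of each value is $\omega$-regular.*

Such properties are called *mv-$\omega$-regular*.

**Definition 1.** *Formulae* are built from variables and constants by $\wedge,\vee,\to,\neg$. An occurrence of a variable is *positive* if the number of negations and antecedents of implications that contain it is even. A formula is positive if all occurrences of variables in it are. A *polynomial* over a Heyting algebra $H$ is a formula without $\neg$ whose constants lie in $H$.

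Positive formulae define monotone maps. We put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Sublattices always contain $0$ and $1$. A distributive lattice or Boolean algebra with $r$ generators has at most $\exp_2(r)$ elements.

For $a\in H$, the map $x\mapsto x\wedge a$ is a homomorphism onto the Heyting algebra $[0,a]$. We say that $x$ and $y$ *agree on $a$* if $x\wedge a=y\wedge a$. Polynomials preserve agreement on $a$, and agreement on $a$ and on $a'$ implies agreement on $a\vee a'$. Meets with $a$ are taken entrywise for tuples and sets. For a tuple $z$, $\bigvee z$ is the join of its entries.

## 3. Recursively defined linear-time properties

**Definition 2.** An *equation system* $\mathcal E$ consists of:

1. a finite set $Q$ of variables, with a distinguished variable $q_0$;
2. a partition of $Q$ into nonempty blocks $Q_1,\dots,Q_h$, each of type $\mu$ or $\nu$;
3. for each $q\in Q_i$ and $A\in\Sigma$, a formula $\delta(q,A)$ in the variables $Q_1\cup\dots\cup Q_i$, in which all occurrences of variables from $Q_i$ are positive.

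The occurrences of variables from $Q_i$ in (3) are called *recursive*. The system is *stratified* if no recursive occurrence lies in the scope of $\neg$. Its *size* is the total length of its formulae.

For $\sigma=A_0A_1\cdots$, consider the equations
$$x_t(q)=\delta(q,A_t)(x_{t+1})\qquad(q\in Q,\ t\ge0).$$
They are solved block by block, taking the least solution for type $\mu$ and the greatest for type $\nu$. These solutions exist by the Knaster–Tarski theorem. The property defined by $\mathcal E$ is $P_{\mathcal E}(\sigma)=x_0(q_0)$.

**Example 2.** (1) The contract of the introduction is the stratified system with one $\nu$-block and $\delta(q,A)=\alpha(A)\to(\gamma(A)\wedge(\rho(A)\vee q))$.

(2) Every LTL formula with constants and arbitrarily nested $\neg$ and $\to$ gives a stratified system. Take one block $\{q_\varphi\}$ for each subformula. Evaluate atoms on $A$, let $\delta$ commute with the propositional connectives, and put
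$$\delta(q_{\bigcirc\varphi},A)=q_\varphi,\qquad \delta(q_{\varphi U\psi},A)=\delta(q_\psi,A)\vee(\delta(q_\varphi,A)\wedge q_{\varphi U\psi}),$$
with type $\mu$. This covers the invariant, persistence and dual persistence properties of [1].

**Remark 3.** If no recursive occurrence lies in the scope of $\to$, the De Morgan laws remove all negations above the recursive occurrences. Such a system is therefore equivalent to a stratified one. This applies in particular to recursion through the material implication $\neg a\vee b$.

## 4. The monoid generated by positive maps

In this section $H$ is any Heyting algebra.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $\Delta$ be a finite set of maps $H^k\to H^k$ given by positive polynomials of total length at most $m$, with at most $d$ implications in each polynomial. Then the monoid generated by $\Delta$ has at most $\exp_{ck(d+1)}(m)$ elements.*

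We prepare the proof with two propositions.

**Definition 3.** Let $K$ be a finite sublattice of $H$. A *$(d,K)$-computation from $z\in H^k$* is a finite or infinite sequence of steps. Each step evaluates a positive polynomial, with at most $d$ implications and with constants in $K$, at entries of $z$ and results of earlier steps. The *value set* of the computation consists of the values of all subterms in all steps.

The first proposition trades one implication for boundedly many new constants.

**Proposition 5.** *Suppose that $K\setminus\{1\}$ has a greatest element $b$, and that $d\ge1$. Let a $(d,K)$-computation from $z\in H^k$ have value set $E$, with $|E\wedge b|\le N$. Then there is a sublattice $K'\supseteq K$ with $|K'|\le\exp_5(|K|+k+N)$ such that the computation can be rewritten, step by step, as a $(d-1,K')$-computation. Each step keeps its result, uses no new arguments, produces no new subterm values, and does not become longer.*

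The proof is in Appendix A. The second proposition bounds the length of an increasing chain.

**Proposition 6.** *Let $z_0,\dots,z_n\in H^k$, put $U_t=\bigvee z_t$, and assume $U_0\le\dots\le U_n$. For each $t<n$, let the entries of $z_{t+1}$ be results of a finite $(d,K)$-computation from $z_t$ with value set $E_t$. Assume that, for all $a\in H$ and $s<t$,*
$$U_s\wedge a=U_t\wedge a\quad\text{implies}\quad|(E_s\cup\dots\cup E_{t-1})\wedge a|\le N.\tag{1}$$
*Then there are at most $\exp_{7d+2}(|K|+k+N)$ distinct elements $U_t$.*

The proof is in Appendix B.

The idea for Theorem 4 is that, wherever some coordinate is true at every moment, a run behaves like a run with $k-1$ coordinates. The part on which this holds from time $t$ onwards grows with $t$, and Proposition 6 bounds how often it grows.

**Proof of Theorem 4:** Let $T(k,d,m)$ be the supremum of the sizes of orbits under such monoids, over all $H$, $\Delta$ and initial tuples. It also bounds the size of the monoid: consider the orbit of the tuple of variables in the free Heyting algebra generated by the constants and $k$ variables. We have $T(0,d,m)=1$. Let $k\ge1$ and $\Delta\ne\emptyset$, so that $k\le m$.

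*Step 1: removing one coordinate.* Let $\kappa_q$ delete the $q$-th coordinate, let $\iota_q$ insert $1$ in that place, and put $\varepsilon_q=\iota_q\kappa_q$. Let $M$ be the monoid generated by the maps $\delta\varepsilon_q$, for $\delta\in\Delta$ and $1\le q\le k$.

A nonempty product of these maps has the form $\delta\iota_q\gamma\kappa_{q'}$, where $\gamma$ is a product of maps $\kappa_p\delta'\iota_{p'}$ on $H^{k-1}$. Hence
$$R:=|M|\le1+m^3\,T(k-1,d,m^3).$$
Call a number *small* if it is at most $\exp_{O(1)}(R+m)$, with an absolute implied constant.

Fix the following computation $\Gamma(z)$ from a tuple $z$. It first computes $g(\delta(z))$ for all $\delta\in\Delta$ and $g\in M$. Taking the elements of $M$ in order of word length, each requires one further application of a generator. It then computes all elements of the sublattice generated by the entries of these tuples, using a fixed list of lattice terms.

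This is a $(d,K)$-computation, where $K$ is generated by the constants of $\Delta$. Both $|K|$ and the total length $|\Gamma|$ are small.

*Step 2: simulating a run.* Fix $\delta_0,\dots,\delta_{n-1}\in\Delta$. For $s\le t\le n$, let $g_{s,t}$ be the pointwise meet of the maps
$$\delta_{t-1}\varepsilon_{q_{t-1}}\cdots\delta_s\varepsilon_{q_s}$$
over all choices of $q_s,\dots,q_{t-1}$. In particular $g_{s,s}$ is the identity. Each $g_{s,t}$ is the meet of a subset of $M$.

Given $y\in H^k$, put $y_s=y$ and $y_{i+1}=\delta_i(y_i)$. We claim that
$$g_{s,t}(y)\text{ and }y_t\text{ agree on }\bigwedge_{s\le i<t}\bigvee y_i.\tag{2}$$
By monotonicity, every map in the meet sends $y$ to a tuple above $y_t$. For the choice $q_s,\dots,q_{t-1}$, that tuple agrees with $y_t$ on $a=\bigwedge_{s\le i<t}y_i(q_i)$, because $\varepsilon_{q_i}(y_i)$ agrees with $y_i$ on $a$. So $g_{s,t}(y)$ also agrees with $y_t$ on $a$. By distributivity, the join of these elements $a$ is the element in (2), which proves the claim.

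Applying (2) successively for $t=s,\dots,n$ gives
$$\rho_s(y):=\bigwedge_{t=s}^n\bigvee y_t=\bigwedge_{t=s}^n\bigvee g_{s,t}(y).\tag{3}$$
Thus $\rho_s$ is a positive polynomial, and $\rho_s(y)$ lies in the sublattice generated by the entries of the tuples $g(y)$, $g\in M$.

*Step 3: truncating the run.* Let $x_{t+1}=\delta_t(x_t)$, and put
$$U_t=\rho_t(x_t)=\bigwedge_{i=t}^n\bigvee x_i,\qquad z_t=x_t\wedge U_t.$$
Then $U_0\le\dots\le U_n$, $\bigvee z_t=U_t$ and $z_n=x_n$.

Let $t<n$ and $y=\delta_t(z_t)$. Each entry of $x_t$ is below $\bigvee x_t$, so $z_t=x_t\wedge U_{t+1}$. Hence $y$ and $x_{t+1}$ agree on $U_{t+1}$, and therefore $\rho_{t+1}(y)\ge U_{t+1}$. Since $y\le x_{t+1}$, the reverse inequality holds too. It follows that
$$z_{t+1}=y\wedge\rho_{t+1}(y).$$
By (3), the entries of $z_{t+1}$ are results of $\Gamma(z_t)$.

Moreover, for $i\ge s$, the tuples $z_i$ and $x_i$ agree on $U_s$. So (2) gives
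$$z_i\wedge U_s=g_{s,i}(z_s)\wedge U_s.\tag{4}$$
Suppose that $U_s\wedge a=U_t\wedge a$. For $s\le i\le t$ we then have $z_i\wedge a=z_i\wedge U_s\wedge a$. By (4), this tuple takes at most $2^R$ values. Polynomials preserve agreement on $a$, so (1) holds with $N=2^R|\Gamma|$. By Proposition 6, the number of distinct $U_t$ is at most $J=\exp_{7d+2}(|K|+k+N)$.

*Step 4: counting.* Cut $0,\dots,n$ into the maximal intervals on which $U_t$ is constant. Then $x_n=z_n$ is reached from $x_0$ in at most $2J$ moves, of three kinds.

- From $x_0$ to $z_0=x_0\wedge\rho_0(x_0)$. By (3), the number of possible outcomes is small.
- From $z_s$ to $z_t$ within one interval. By (4), $z_t=g_{s,t}(z_s)\wedge\bigvee z_s$, so there are at most $2^R$ outcomes.
- From $z_t$ to $z_{t+1}$. There are at most $|\Gamma|^k$ outcomes.

In each case the outcome belongs to a set of small size that depends only on the current tuple, and not on the word. Hence, for an absolute constant $c'$,
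$$T(k,d,m)\le\exp_{c'(d+1)}\big(T(k-1,d,m^3)+m\big).$$
Since $m^3\le\exp_2(m)$, induction on $k$ gives the theorem with $c=c'+3$. $\square$

The proof uses that a run holds only $k$ values at a time. If results of different runs may be combined, finiteness survives but the tower bound does not.

**Theorem 7.** *Let $\Phi$ be a finite set of positive polynomials over $H$. The least sublattice $G(\Phi)$ that contains the constants of $\Phi$ and is closed under $\Phi$ is finite. However, no primitive recursive function of the total length of $\Phi$ bounds $|G(\Phi)|$ for all $H$ and $\Phi$.*

The proof is in Appendix C.

## 5. The verification of stratified properties

In this section, $\mathcal E$ is a stratified system of size $n$, with $k$ variables and at most $d$ implications per formula.

**Theorem 8** (Regularity). *In time $\exp_{O(k(d+1))}(n)$ one can compute variable-free formulae $\theta_1,\dots,\theta_r$, and Büchi automata for a partition $L_1,\dots,L_r$ of $\Sigma^\omega$, such that*
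$$P_{\mathcal E}(\sigma)=\theta_i\quad\text{for all }\sigma\in L_i.$$
*The construction treats the constants as symbols and does not depend on $l$. In particular, $P_{\mathcal E}$ is accepted by an $l$-VDRA with $\exp_{O(k(d+1))}(n)$ states.*

**Proof:** Write $\sigma^t$ for the suffix $A_tA_{t+1}\cdots$ of $\sigma$. We proceed by induction on the blocks. Assume that, for the blocks before $Q_i$, we have a finite set $V$ of tuples of variable-free formulae and automata for a partition $(L_v)_{v\in V}$. Assume also that the solution at position $t$ is the value of $v$ whenever $\sigma^t\in L_v$. Initially $V$ contains only the empty tuple.

For $A\in\Sigma$ and $v\in V$, substitute $v$ into the formulae $\delta(q,A)$, $q\in Q_i$. Regard their maximal variable-free subformulae as generators of a free Heyting algebra $F$. Evaluation is a homomorphism $F\to l$. Since $\mathcal E$ is stratified, all negations disappear into these generators. We obtain positive polynomial maps $\delta_{A,v}$ on $F^{Q_i}$.

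By Theorem 4, these maps generate a finite monoid $M$. It can be computed by adding products until no new one appears. Equality in $F$ is decidable in polynomial space [13], so this takes time elementary in $|M|$ and the length of the generators.

Given $\sigma$, let $v_t$ be the tuple with $\sigma^t\in L_{v_t}$, and put $\delta_t=\delta_{A_t,v_{t+1}}$. Suppose that the block has type $\nu$. The tuples
$$\delta_t\delta_{t+1}\cdots\delta_{t'}(1,\dots,1)$$
decrease as $t'$ grows, and they lie in a finite set. So they are eventually equal to a tuple $y_t$, which depends only on $\sigma^t$. Clearly $y_t=\delta_t(y_{t+1})$. By monotonicity, every solution in $l$ lies below the values of all these approximations. Thus the value of $(y_t)_{t\ge0}$ is the greatest solution. For type $\mu$, start from $(0,\dots,0)$ instead.

The condition "$v_0=v$ and $y_0=y$" is expressible in monadic second-order logic. One labels the positions by elements of $V$, starting with $v$, and requires each suffix to be accepted by the automaton of its label. One also labels position $t$ by $\delta_0\cdots\delta_t\in M$, and requires almost all of these labels to send the starting tuple to $y$.

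This sentence has boundedly many quantifier alternations, so Büchi's construction [12] gives an automaton at elementary cost. The block $Q_i$ therefore adds $O(|Q_i|(d+1))$ to the height of the tower. After the last block, take the $q_0$-entries of the tuples as the formulae $\theta_i$.

Finally, take the product of deterministic Rabin automata for the languages $L_i$. Give the pairs of the $i$-th factor the value of $\theta_i$, joining values when pairs coincide. This is the required $l$-VDRA. $\square$

Conversely, weak alternating automata recognize all $\omega$-regular languages [14], and they are equation systems without $\neg$ and $\to$. One further block forms any finite join $\bigvee_i a_i\wedge L_i$. Hence stratified systems define exactly the mv-$\omega$-regular properties.

The *word problem* asks whether a given variable-free formula has value $1$ in $l$.

**Theorem 9** (Verification). *Given $\mathcal E$ and an mv-TS, one can compute, in time $\exp_{O(k(d+1))}(n+|TS|)$, a variable-free formula with value $lMC(TS,P_{\mathcal E})$. Thus $TS\models P_{\mathcal E}$ is decidable whenever the word problem for the constants and weights is decidable.*

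**Proof:** For a set $W$ of weights of $TS$, let $T_W$ be the $\omega$-regular language of traces of runs whose weights all lie in $W$. Then $Traces(TS)(\sigma)=\bigvee\{\bigwedge W\mid\sigma\in T_W\}$. Implication turns joins in its antecedent into meets, so
$$lMC(TS,P_{\mathcal E})=\bigwedge\Big\{\big(\textstyle\bigwedge W\big)\to\theta_i\ \Big|\ T_W\cap L_i\ne\emptyset\Big\}.$$
Each condition on the right is a classical emptiness test. $\square$

---

**Algorithm 1** (Calculating $lMC(TS,P_{\mathcal E})$)

Input: an mv-TS and a stratified system $\mathcal E$.

Output: a variable-free formula with value $lMC(TS,P_{\mathcal E})$.

1. Compute the pairs $(\theta_i,L_i)$ of Theorem 8, and set $\theta:=1$.
2. For each $i$ and each set $W$ of weights, if $T_W\cap L_i\neq\emptyset$, set $\theta:=\theta\wedge(\bigwedge W\to\theta_i)$.
3. Return $\theta$.

---

## 6. Lower bounds and undecidability

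The upward closed subsets of a poset $X$ form a complete Heyting algebra $Up(X)$, with
$$U\to V=X\setminus{\downarrow}(U\setminus V).$$
Its order dual is also a Heyting algebra. Hence $l(X)=Up(X)\times Up(X)^{op}$, with $\neg(U,V)=(V,U)$, is an algebra. We identify $U$ with $(U,\emptyset)$. This preserves $\wedge$, $\vee$, $\to$ and $1$.

### 6.1. Programs as properties

A *program* is a finite directed graph with distinct start and end vertices, together with finitely many registers that have initial values in $l$. One register is the output. Each edge carries an *assignment*, which simultaneously replaces the registers by the values of formulae in them.

**Proposition 10.** *From a program whose formulae are positive, one can construct in polynomial time a two-valued $TS$ and a one-block system $\mathcal E$ such that the values of $P_{\mathcal E}$ on the traces of $TS$ are the outputs of the start-to-end paths, and possibly $1$. In particular, $TS\models P_{\mathcal E}$ iff all these outputs are $1$.*

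*The system has two variables besides the registers, and no new $\neg$ or $\to$. It depends on the available assignments, but not on the graph.*

**Proof:** Use one letter for each assignment, including the identity, and a letter $\#$. Treat unused letters of $2^{AP}$ as $\#$. Let $TS$ emit the identity and then follow edges backwards from the end vertex, emitting their assignments. On reaching the start vertex, it may switch to emitting $\#^\omega$.

The block has type $\nu$. For a register $r$, let $\delta(r,\#)$ be its initial value, and let $\delta(r,A)$ be the formula that $A$ assigns to it. Add a variable $f$, with $\delta(f,\#)=0$ and $\delta(f,A)=f$ otherwise. Put $\delta(q_0,A)=o\vee f$ for all letters $A$, where $o$ is the output register.

On a trace without $\#$, we have $f=1$. On any other trace, $f=0$, and the equations execute the corresponding path from right to left. $\square$

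### 6.2. The tower is necessary

We use the complexity class Tower of [15]. Deciding whether a two-counter machine of size $n$ halts with its counters bounded by $\exp_n(1)$ is Tower-complete under elementary reductions.

**Theorem 11.** *There is an algebra with elements $c_0,c_1,\dots$ such that the following hold for systems without $\neg$ whose constants are among $0$, $1$ and the $c_t$, with $t$ written in unary.*

1. *For each $n\ge1$, some system of size polynomial in $n$, with $O(n)$ variables and at most two implications per formula, requires $\exp_{n-1}(1)$ states in every equivalent $l$-VDRA.*
2. *Deciding $TS\models P_{\mathcal E}$ for two-valued $TS$ is Tower-complete.*

**Proof:** Let $X_0$ be a singleton, and let $X_{t+1}$ be a fresh copy of the power set of $X_t$. Thus $|X_t|=\exp_t(1)$. In $X=\bigcup_tX_t$, place $u\in X_{t+1}$ strictly below its members and below all points of $X_0\cup\dots\cup X_{t-1}$. This relation is transitive. We work in $l(X)$, with $c_t=X_0\cup\dots\cup X_{t-1}$.

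Encode $S\subseteq X_t$ by $\langle S\rangle=c_t\cup S$. We store each set together with its complement in $X_t$, so Boolean operations become positive assignments. Put
$$\Box S=\{u\in X_{t+1}\mid u\subseteq S\},\qquad\Diamond S=\{u\in X_{t+1}\mid u\cap S\ne\emptyset\}.$$
We have $c_{t+1}\to\langle S\rangle=X\setminus{\downarrow}(X_t\setminus S)$ and $\langle S\rangle\to c_t=X\setminus{\downarrow}S$. It follows that
$$\langle\Box S\rangle=c_{t+1}\vee\big(c_{t+2}\wedge(c_{t+1}\to\langle S\rangle)\big),\qquad
\langle\Diamond S\rangle=c_{t+2}\wedge\big((\langle S\rangle\to c_t)\to c_{t+1}\big).$$
Both formulae are positive, and the complement of $\Diamond S$ is $\Box(X_t\setminus S)$.

Use an error register $e$, initially $c_0$. Implement "assert $S=\emptyset$" by the positive assignment
$$e:=e\vee\big((\langle S\rangle\to c_t)\to c_{t+2}\big).$$
If $S=\emptyset$, this adds the finite set $c_{t+2}$. Otherwise $X\setminus{\downarrow}S\subseteq c_{t+2}$, and $e$ becomes $1$. Since $X$ is infinite, $e=1$ iff some assertion has failed.

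We define programs $pick_t$, following the familiar method of nested enumeration [16]. The program $pick_0$ sets $Y_0:=X_0$. The program $pick_{t+1}$ is as follows.

> Set $Y_{t+1}:=X_{t+1}$ and $R_t:=X_t$.
>
> Repeat any number of times: run $pick_t$; assert $Y_t\setminus R_t=\emptyset$; set $R_t:=R_t\setminus Y_t$; replace $Y_{t+1}$ by either $Y_{t+1}\cap\Diamond Y_t$ or $Y_{t+1}\setminus\Diamond Y_t$.
>
> Assert $R_t=\emptyset$.

By induction, the final values of $Y_t$ on paths without failed assertions are exactly the singletons. Indeed, the loop in $pick_{t+1}$ must visit each $x\in X_t$ once. It then keeps either the points $u$ with $x\in u$ or those with $x\notin u$.

For (1), apply Proposition 10 to $pick_n$, with output $\langle Y_n\rangle$. The property has at least $\exp_n(1)$ values. An $l$-VDRA with $N$ states has at most $2^N$ values, since a value depends only on the set of states visited infinitely often.

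For the hardness in (2), represent each counter by the cardinality of a set $C\subseteq X_n$. To increment, run $pick_n$, assert $Y_n\cap C=\emptyset$, and add $Y_n$ to $C$. To decrement, run $pick_n$, assert $Y_n\setminus C=\emptyset$, and remove $Y_n$ from $C$. A zero test asserts $C=\emptyset$. With output $e$, we have $TS\not\models P_{\mathcal E}$ iff the machine halts within the bound. Tower is closed under complement, so hardness follows.

For membership, Algorithm 1 produces a formula without $\neg$. It suffices to evaluate such formulae in elementary time. In the second factor of $l(X)$ all constants are $0$ or $1$, so evaluation there is classical.

In the first factor, let the *type* of a point be the set of subformulae whose values contain it. It is determined by the layer of the point and the types strictly above it. Every subset of $X_t$ occurs in $X_{t+1}$. So the set of types in $X_{t+1}$ is computable from two sets: the types in $X_t$ and the types in earlier layers. Beyond the largest index of a constant, this rule does not depend on $t$, and the pair of sets repeats within doubly exponentially many layers. Thus all occurring types can be found in elementary time. $\square$

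### 6.3. Recursion through both connectives

**Theorem 12.** *There are a countable algebra with computable operations and decidable equality, and a fixed one-block equation system $\mathcal E$ over it, such that:*

1. *$P_{\mathcal E}$ has infinite image, and so is not mv-$\omega$-regular;*
2. *it is undecidable whether a given two-valued $TS$ satisfies $P_{\mathcal E}$.*

**Proof:** Let $X$ be the Rieger–Nishimura ladder. Its points are the natural numbers, and $u$ lies strictly below $v$ iff $u\ge v+2$. Every proper upward closed subset is finite, so $l(X)$ is countable and its operations are computable.

Put $D_i=\{0,\dots,i-1\}$. Then $D_{i+1}\to D_i=D_i\cup\{i+1\}$, which gives the Rieger–Nishimura recurrence
$$D_{i+2}=D_{i+1}\vee(D_{i+1}\to D_i).$$
A program can therefore store a number $i$ as $(D_i,D_{i+1})$ and increase it by one.

If $i\le j$, then $D_i\to D_j=1$. If $i>j$, then $D_i\to D_j\subseteq D_{j+2}$. So we implement "assert $i\le j$" by
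$$e:=e\vee\big((D_i\to D_j)\to D_{j+2}\big),$$
where $e$ is initially $D_0$. As before, $e=1$ iff some assertion has failed.

Represent each counter of a two-counter machine by its numbers $i$ of increments and $j$ of decrements. A decrement increases $j$ and asserts $j\le i$. A zero test asserts $i\le j$. With output $e$, some start-to-end path has output different from $1$ iff the machine halts. The same finite set of assignments serves for all machines.

It remains to make the assignments positive. For each register $r$, add a register $r'$ holding $\neg r$. Given a formula $\varphi$, obtain $\varphi^+$ by replacing every non-positive occurrence of a register $s$ by $\neg s'$. Obtain $\varphi^-$ by doing this to every positive occurrence instead. Replace $r:=\varphi$ by
$$r:=\varphi^+,\qquad r':=\neg\varphi^-.$$
These formulae are positive, compute the same values, and preserve $r'=\neg r$.

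Now (2) follows from Proposition 10 and the undecidability of halting [17]. For (1), incrementing and then decrementing one counter $i\ge1$ times gives the value $D_{i+2}$. $\square$

## 7. Conclusions

Over infinite algebras, the automata of [1] suffice for positive recursion through either the residual implication or the De Morgan negation. They do not suffice in general when one recursion passes through both. In stratified systems, implication defines no properties beyond the mv-$\omega$-regular ones, but it can make their descriptions non-elementarily shorter than deterministic automata.

Other temporal logics with residuation have been studied. Baldan et al. [10] characterize solutions of fixpoint equations by games and apply this to latticed $\mu$-calculi. Our question, whether finitely many values suffice for all traces, is different. Aguilera et al. [11] prove that validity in Gödel temporal logic is PSPACE-complete. Their truth values form a chain, where implication creates no new value except $1$. On the algebraic side, Diego [9] obtains local finiteness for unrestricted implication in the absence of disjunction. Theorems 4 and 7 keep both lattice operations and restrict the polarity of the variables instead.

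Two questions remain open. For fixed $d\ge2$ the height of the tower is $\Theta(k)$, but we do not know its exact dependence on $d$. Also, Theorem 7 gives a natural starting point for branching-time properties, whose verification complexity we have not determined.

## Appendix A. The proof of Proposition 5

Put $j(x)=(x\to b)\to b$. Glivenko's theorem [18], applied to the interval $[b,1]$, says that $j(H)$ is a Boolean algebra with the meet and implication of $H$, and that $j$ is a lattice homomorphism onto it. Also $j(x)\to b=x\to b$.

We first show that, for $e=x\to y$,
$$j(e)=(j(x)\to j(y))\wedge j(b\to e).\tag{5}$$
The inequality $\le$ follows from $j(e)\wedge j(x)=j(e\wedge x)\le j(y)$ and $e\le b\to e$.

For the converse, put $u=(j(x)\to j(y))\wedge(e\to b)$. Since $y\le e$, we have $u\le y\to b$, and so
$$u\wedge x\le j(y)\wedge(y\to b)\le b.$$
Hence $u\wedge(b\to e)\wedge x\le e\wedge x\le y$, that is, $u\wedge(b\to e)\le e$. As $u\le e\to b$, we obtain $u\wedge(b\to e)\le b$. This gives $u\wedge j(b\to e)\le b$, which by residuation is the inequality $\ge$ in (5).

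Let $p=|K|+k+N$. Let $B$ be the Boolean subalgebra of $j(H)$ generated by the images under $j$ of $K$, of the entries of $z$, and of the elements $b\to e$ with $e\in E$. Since $b\to e=b\to(e\wedge b)$, there are at most $p$ generators, and $|B|\le\exp_2(p)$. Induction on steps and subterms, using (5) for implications, shows that $j(E)\subseteq B$.

For $e\in E$ and $c\in K\setminus\{1\}$, we have $c\le b$. Therefore
$$c\to e=c\to(e\wedge b),\qquad e\to c=(j(e)\to b)\wedge((e\wedge b)\to c).$$
These elements, together with those of $K$, number at most $3p^2\exp_2(p)\le\exp_3(p)$. Let $K'$ be the sublattice that they generate. Then $|K'|\le\exp_5(p)$.

In each step that contains an implication, choose an innermost one, $\varphi\to\psi$. Variables in $\varphi$ and in $\psi$ would have opposite polarities. So one side is variable-free, and its value lies in $K$. If $\varphi$ has value $1$, replace the implication by $\psi$. Otherwise the value of the implication lies in $K'$, and we replace it by that constant. The new step has all the required properties. $\square$

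## Appendix B. The proof of Proposition 6

Fix $k$ and $N$. Let $\Lambda(d,r)$ be the supremum of the number of distinct $U_t$, over all Heyting algebras and all instances with $|K|\le r$. Put $p=r+k+N$.

If $d=0$, every $U_t$ lies in the sublattice generated by $K$ and the entries of $z_0$. Hence $\Lambda(0,r)\le\exp_2(p)$. If $|K|=1$, the algebra is trivial, so $\Lambda(d,1)=1$.

Let $d\ge1$ and $2\le|K|\le r$. For $a\in K\setminus\{1\}$, the homomorphism $x\mapsto x\wedge a$ gives an instance over $[0,a]$ with the smaller sublattice $K\wedge a$. So $U_t\wedge a$ takes at most $\Lambda(d,r-1)$ values.

Put $b=\bigvee(K\setminus\{1\})$. The chain $U_t\wedge b$ increases only when one of the chains $U_t\wedge a$ increases. It therefore takes at most $r\Lambda(d,r-1)$ values. If $b=1$, this already bounds the number of distinct $U_t$.

Otherwise $b$ is the greatest element of $K\setminus\{1\}$. Consider an interval $[s,t]$ on which $U_i\wedge b$ is constant, and concatenate its computations into one computation from $z_s$. By (1), Proposition 5 applies. It turns $z_s,\dots,z_t$ into an instance with parameters $d-1$ and $K'$. Condition (1) persists, because no value set grows. In both cases,
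$$\Lambda(d,r)\le r\,\Lambda(d,r-1)\,\Lambda(d-1,\exp_5(p)).$$
By induction on $d$, the last factor is at most
$$\exp_{7d-5}(\exp_5(p)+p)\le\exp_{7d+1}(p)=:Y.$$
Iterating over $r$ gives $\Lambda(d,r)\le(pY)^p\le2^Y=\exp_{7d+2}(p)$. $\square$

## Appendix C. The proof of Theorem 7

*Finiteness.* Let $K$ be a finite sublattice containing the constants of $\Phi$, and let $d$ bound the number of implications in each polynomial. We may assume that $\Phi$ contains $x\wedge y$, $x\vee y$ and all elements of $K$. Write $G=G(\Phi)$. We use lexicographic induction on $(d,|K|)$, for all $H$ simultaneously. If $d=0$ or $|K|=1$, then $G=K$.

Otherwise, $G\wedge a$ is finite for each $a\in K\setminus\{1\}$, by induction applied in $[0,a]$. So $G\wedge b$ is finite for $b=\bigvee(K\setminus\{1\})$. This settles the case $b=1$.

If $b\ne1$, list all applications of $\Phi$ to elements of $G$ as one computation from the empty tuple. Its value set $E$ has $E\wedge b$ finite, because $\Phi$ and $G\wedge b$ are finite. Proposition 5 rewrites it as a $(d-1,K')$-computation whose polynomials have bounded length. Up to renaming variables, these form a finite set $\Phi'$. Then $G\subseteq G(\Phi')$, which is finite by induction.

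*The lower bound.* Fix $h\ge1$. Consider the ordered tree whose nodes are numbered $1,\dots,n$ in preorder, and in which node $t$ has $t$ children if its depth is less than $h$, and none otherwise. Put
$$f_0(t)=t+1,\qquad f_{i+1}(t)=f_i^{\,t}(t+1),$$
where the exponent denotes iteration. The first number after a subtree of height $i$ rooted at $t$ is $f_i(t)$. Thus $n=f_h(1)-1$, which has Ackermannian growth in $h$.

Construct a poset $X$ with layers $X_1,\dots,X_n$. The layer $X_t$ has $t+5$ *data points*, and two further points $\alpha_s,\beta_s$ for each child $s$ of $t$. A point of $X_t$ lies strictly below exactly the following points:

- if $t\ge2$, a pair of data points of $X_{t-1}$, with different pairs for different points;
- all data points of $X_1,\dots,X_{t-2}$;
- all $\alpha_s,\beta_s$ with $2\le s\le t$.

There are enough pairs, since $3t+5\le\binom{t+4}{2}$ for $t\ge2$. All listed points lie in earlier layers, and the last two rules make the relation transitive.

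Work in $Up(X)$. Put $c_t=X_1\cup\dots\cup X_{t-1}$, and put $\hat u=c_{t+1}\setminus\{u\}$ for $u\in X_t$. Define
$$\lambda_0=0,\qquad\lambda_{i+1}=(x_i\to\lambda_i)\vee(y_i\to\lambda_i).$$
Let $\Phi$ consist of the positive polynomial $\lambda_h\to z$ and the eight constants $\hat u$, $u\in X_1$. Its length is $O(2^h)$. Setting variables to $1$ shows that $G=G(\Phi)$ is closed under $\lambda_i\to z$ for every $i\le h$.

We show by induction on the layers that every $\hat u$ lies in $G$. Suppose that this holds up to layer $t<n$.

First, for a node $s\le t+1$ of depth $i$, the set $c_s$ is a value of $\lambda_i$ at arguments from $G$. This is clear for the root. If $s$ has parent $p$, then $p\le t$. So $c_p\cup\{\alpha_s\}$ and $c_p\cup\{\beta_s\}$ lie in $G$, being intersections of sets $\hat u$ with $u\in X_p$. Moreover,
$$\big((c_p\cup\{\alpha_s\})\to c_p\big)\vee\big((c_p\cup\{\beta_s\})\to c_p\big)=X\setminus({\downarrow}\alpha_s\cap{\downarrow}\beta_s)=c_s.$$
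The assertion follows by induction on the depth.

Taking $s=t+1$, we find that $c_{t+1}\to\hat u=X\setminus{\downarrow}u$ belongs to $G$ for every $u\in X_t$. If $v\in X_{t+1}$ has the pair $\{u,u'\}$, then
$$\hat v=(X\setminus{\downarrow}u)\cup(X\setminus{\downarrow}u')\in G.$$
This completes the induction. Hence $|G|\ge n$, which no primitive recursive function of $2^h$ bounds. $\square$
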